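# Global Convergence and Complexity of ℓ₁ Regularized Learning Using Gradient Descent with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Writing each nonnegative weight as a square turns an ℓ₁ regularized learning problem into a smooth, unconstrained, non-convex one. Cai et al. argued that if gradient descent with a particular line search finds a stationary point of this problem, then that point is a global minimizer with probability one. The global rates known to us require short steps. In this paper we treat general line searches. For a differentiable convex objective with bounded level sets, we prove that all Armijo step sequences with infinite sum lead to the global minimum, provided that no coordinate is set exactly to zero. The result is deterministic and extends to restarted conjugate gradient methods. For a Lipschitz gradient, we prove a non-asymptotic O(1/k) bound, with no explicit dependence on the dimension, for Armijo steps in an arbitrary range that keep a relative margin from zero. Its constant is exponential in a power of the normalized step length, and we prove that such a dependence is unavoidable.

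**Keywords:** ℓ₁ regularized learning, squared variables, line search, saddle points, iteration complexity

## 1 Introduction

When features far outnumber samples, ℓ₁ regularization is a standard way to obtain a sparse model. The penalty is not differentiable, but this difficulty disappears if each weight is written as a difference of two squares. Cai, Sun, Cheng, Li and Goodison [5] based their Direct Gradient Method (DGM) on this observation. The same device is now widely studied as the Hadamard parametrization [9, 17, 18].

The transformed problem is non-convex and may have many saddle points. The main theorem of [5], Theorem 2.2 there, states that a stationary point found by gradient descent is globally optimal with probability one, if the initial weights are nonzero and the line search satisfies three conditions. It presupposes that a stationary point is found, and it gives no rate.

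Later work falls mainly into two groups. The first uses the theory of strict saddles [11]. Ouyang, Liu, Pong and Wang [17] established the strict saddle property and local rates for twice differentiable convex losses. Muşat and Boumal [14] proved saddle avoidance for a modified backtracking rule whose steps cannot increase near a stationary point. Such arguments exclude a null set of initial points and do not bound the time spent near saddles.

The second group uses the Kullback–Leibler divergence as a potential, as Eggermont [7] did for multiplicative updates and Amid and Warmuth [2] did for squared variables. Wang, Ghosal and Mazumder [20] treated nonnegative linear systems. The strongest result we know is due to Bhaya, Mirandola and Verdun [3, Theorem 5.8]. For a convex objective with a Lipschitz gradient and a bounded level set, they prove convergence of the iterates and a global O(1/k) bound. Their step is fixed and lies below a threshold determined by the entire level set. The purpose of a line search is to exceed such thresholds, and the discretization error can then outweigh the decrease of the potential. Line searches have also been analyzed for interior methods [4, 8, 19], which move along lines in the original variables.

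Our contribution is a global theory of DGM with line search, in three parts.

1. We replace the three conditions of [5] by a standard decrease condition and prove convergence to the optimal value, which [5] had to assume. The proof is deterministic, needs no second derivative, and allows unbounded steps, sign changes and restarted conjugate gradient directions.
2. Our main result is a dimension-free O(1/k) bound with no smallness condition on the steps. For ℓ₁ regularized logistic regression with J variables it gives O((log J)/k), whatever trial step starts the backtracking.
3. We construct an example in which backtracking needs exponentially many iterations, while a short fixed step needs polynomially many. The short-step bounds therefore cannot carry over to line searches with polynomial constants.

Section 2 states the three theorems and proves the first two. Section 3 applies them to concrete line searches, and Section 4 gives the example. Section 5 treats other search directions, and Section 6 concludes.

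## 2 Global Convergence of Gradient Descent with Line Search

Given samples $(\phi_n,y_n)$, $1\le n\le N$, put $\bar\phi_n=(\phi_n,-\phi_n)\in\mathbb R^J$. Splitting the weights into positive and negative parts reduces ℓ₁ regularized learning with a convex loss $\ell$ to

$$\min_{w\ge0,\ b\in\mathbb R} f(w,b)=\frac1N\sum_{n=1}^N\ell(y_n,w^T\bar\phi_n+b)+\lambda\sum_{j=1}^Jw_j. \tag{2.1}$$

As in [5], we allow a general $f$. We assume that it is convex and differentiable, hence continuously differentiable, on an open convex set containing $\mathbb R_+^J\times\mathbb R$.

To $z=(v,b)$ we associate $x=(w,b)$ with $w_j=v_j^2$, and we set $F(z)=f(x)$. Then $\partial F/\partial v_j=2v_j\,\partial_jf$ and $\partial F/\partial b=\partial_bf$. We study the iteration

$$z_{k+1}=z_k-\eta_kd_k,\qquad d_k=\nabla F(z_k)+\beta_kd_{k-1}, \tag{2.2}$$

with $\eta_k>0$, $\beta_k\ge0$ and $\beta_0=0$. An index with $\beta_k=0$ is a *restart*. *Gradient descent* means that all $\beta_k$ vanish. Write

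$$g_k=\nabla_wf(x_k),\qquad \nu_k=\|\nabla F(z_k)\|_2,\qquad h_k=F(z_k)-\inf F.$$

If $v_k$ has no zero entry and $\nu_k=0$, then $\nabla f(x_k)=0$ and the problem is solved. We therefore assume $\nu_k>0$. Finally, let

$$\rho(u,w)=u\log\frac uw-u+w\ge0,\qquad D(x',x)=\sum_j\rho(w_j',w_j)+2(b-b')^2,$$

with $\rho(0,w)=w$. The two line search conditions in the following theorems are defined after the statements.

**THEOREM 2.1.** *Suppose that the iterates (2.2) are bounded, no $v_k$ has a zero entry, and there are infinitely many restarts. Assume one of the following:*

*(A) $\nu_k\to0$ and $z_{k+1}-z_k\to0$;*

*(B) the decrease condition holds and $\liminf\nu_k=0$.*

*Then every cluster point is a global minimizer of $F$, and $h_k\to0$. Moreover:*

1. *if $h_k-h_{k+1}\ge c'\nu_k^2$ for some $c'>0$ and all $k$, then $h_k=o(1/k)$;*
2. *for gradient descent with bounded steps, (B) implies that $z_k$ converges.*

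**THEOREM 2.2.** *Let $f$ be convex on $\mathbb R^{J+1}$ with $\|\nabla f(x)-\nabla f(x')\|_\infty\le L\|x-x'\|_1$, and let $x^*$ minimize $f$ subject to $w\ge0$. Let $R\ge1$ bound $\|w\|_1$ on the level set $\{w\ge0,\ f\le f(x_0)\}$, and assume $h_0\le LR^2$.*

*Run gradient descent from a $v_0$ with no zero entry. Suppose that steps $0,\dots,t$ satisfy the decrease and margin conditions with constants $c$ and $\delta$, and that*

$$1\le\eta_kLR\le\kappa,\qquad\kappa\ge\max\{2,\ 1/c,\ \log(1/\delta)\}.$$

*Then, for an absolute constant $A$,*

$$(t+1)h_t\le\sum_{k=0}^th_k\le\exp(\kappa^A)\,\big(LR\,D(x^*,x_0)+h_0\big). \tag{2.3}$$

**THEOREM 2.3.** *For every $m\ge2$ there is an instance of Theorem 2.2 with $J=m+1$, $L=24$, $R=50m^2$ and $D(x^*,x_0)=O(m^2\log m)$ that has the following property. For all $k\le2^m$, the step $\eta_k=1/2$ satisfies both conditions with $c=\delta=1/4$, and $h_k\ge2m$.*

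*Consequently, for large $\kappa$, the factor $\exp(\kappa^A)$ in (2.3) cannot be replaced by $\exp(\sqrt\kappa/40)$.*

**DEFINITION 2.1. (DECREASE CONDITION)** *The steps satisfy the decrease condition with constant $c>0$ if*
$$F(z_k)-F(z_{k+1})\ge c\,\nu_k\|z_{k+1}-z_k\|_2 .$$

**DEFINITION 2.2. (MARGIN CONDITION)** *The steps satisfy the margin condition with constant $\delta\in(0,1)$ if $|v_{k+1,j}|\ge\delta|v_{k,j}|$ for all $j$.*

The decrease condition is that of [1]. For gradient descent it is the Armijo inequality, and for bounded iterates it gives $\sum\eta_k\nu_k^2<\infty$. Hence (B) holds for all Armijo steps with $\sum\eta_k=\infty$. Case (A) imposes no line search condition, and it includes the setting of [5], where the iterates converge to a stationary point.

The margin condition permits sign changes. In Theorem 2.2 we may replace $L$ by $\max\{L,\ h_0/R^2,\ 1/(R\eta_{\min})\}$, so every range of steps $[\eta_{\min},\eta_{\max}]\subset(0,\infty)$ is covered.

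We begin with Theorem 2.1, which needs two lemmas. The first applies an observation of Mangasarian [13] to each face of the orthant.

**LEMMA 2.1.** *As $z$ ranges over the stationary points of $F$, the vector $\nabla f(x)$ takes at most $2^J$ values.*

*Proof.* Let $z,z'$ be stationary, with $v$ and $v'$ having the same support. Both $\nabla f(x)$ and $\nabla f(x')$ vanish on that support and in the coordinate $b$. Both are therefore orthogonal to $x'-x$, and convexity gives $f(x)=f(x')$. The convex function $f-\langle\nabla f(x),\cdot\rangle$ is minimized at $x$ and has the same value at $x'$. Its gradient thus vanishes at $x'$. ∎

**LEMMA 2.2.** *Every point $\bar z$ has a neighborhood on which*
$$F(z)-F(\bar z)\le2\|\nabla F(z)\|_2\|z-\bar z\|_2 .$$

*Proof.* Near $\bar z$ we have $|\bar v_j|\le3|v_j|$ for all $j$. By convexity,
$$F(z)-F(\bar z)\le\sum_j\partial_jf(x)(v_j+\bar v_j)(v_j-\bar v_j)+\partial_bf(x)(b-\bar b).$$
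Now use $|\partial_jf(x)(v_j+\bar v_j)|\le2|\partial F/\partial v_j|$ and the Cauchy–Schwarz inequality. ∎

We also record the effect of a gradient descent step on $D$. With $\xi_j=2\eta_kg_{k,j}$ we have $v_{k+1,j}=(1-\xi_j)v_{k,j}$, and hence

$$\begin{aligned}\rho(u,w_{k+1,j})-\rho(u,w_{k,j})&=-2u\log|1-\xi_j|-2w_{k,j}\xi_j+w_{k,j}\xi_j^2,\\ 2(b_{k+1}-b')^2-2(b_k-b')^2&=4\eta_k\partial_bf(x_k)(b'-b_k)+2\eta_k^2\,\partial_bf(x_k)^2.\end{aligned} \tag{2.4}$$

*Proof of Theorem 2.1.* We first show that (B) implies (A). Under (B), $F(z_k)$ decreases to a limit $F_\infty$, which is the value of $F$ at every cluster point. Along a subsequence converging to $\bar z$, Lemma 2.2 eventually gives
$$c\,\nu_k\|z_{k+1}-z_k\|_2\le F(z_k)-F(\bar z)\le2\nu_k\|z_k-\bar z\|_2 .$$
Every subsequence contains a convergent one, so $z_{k+1}-z_k\to0$.

If $\nu_k\not\to0$, then $\|\nabla F\|_2\ge\epsilon>0$ on a ball of some radius $2\zeta$ around a cluster point $\bar z$. Choose $n$ with $\|z_n-\bar z\|_2<\zeta$ and $F(z_n)-F_\infty<c\epsilon\zeta$. The subsequent steps that start in the ball have total length less than $\zeta$, so the iterates never leave it. This contradicts $\liminf\nu_k=0$.

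Now assume (A), so that all cluster points are stationary. By Lemma 2.1, the bounded sequence $g_k$ has finitely many cluster values. Its increments tend to zero by uniform continuity, so it converges to some $\bar g$.

We prove $\bar g\ge0$ by a sign argument of the kind used for affine scaling [8]. Suppose $\bar g_j<0$. Stationarity of the cluster points forces $v_{k,j}\to0$. Choose a restart $n$ such that $g_{k,j}<0$ for all $k\ge n$, and assume by symmetry that $v_{n,j}>0$. Since $d_{k,j}=2v_{k,j}g_{k,j}+\beta_kd_{k-1,j}$ and $\beta_n=0$, induction gives $v_{k,j}\ge v_{n,j}$ and $d_{k,j}<0$ for all $k\ge n$. This is a contradiction.

Every cluster point therefore satisfies $\bar g\ge0$, $\bar w_j\bar g_j=0$ and $\partial_bf=0$. These are the KKT conditions, so it is a global minimizer. Boundedness now gives $h_k\to0$.

For statement 1, apply Lemma 2.2 along convergent subsequences to get $h_k/\nu_k\to0$. Then
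$$\frac1{h_{k+1}}-\frac1{h_k}\ge c'\frac{\nu_k^2}{h_k^2}\to\infty,$$
and so $kh_k\to0$.

For statement 2, fix a cluster point $\bar x$ of $x_k$ and put $D_k=D(\bar x,x_k)$. If $\bar w_j>0$, then $\bar g_j=0$, so $|\xi_j|\le1/2$ for large $k$ and $-\log(1-\xi_j)\le\xi_j+\xi_j^2$. Choose $\epsilon>0$ such that $D_k<\epsilon$ implies $\bar w_j\le2w_{k,j}$ for all $j$. For large $k$ with $D_k<\epsilon$, (2.4) and convexity give
$$D_{k+1}-D_k\le4\eta_k\langle\nabla f(x_k),\bar x-x_k\rangle+5\eta_k^2\nu_k^2\le C(h_k-h_{k+1}),$$
where $C=5\sup_k\eta_k/c$. Thus $D_k+Ch_k$ is nonincreasing once it falls below $\epsilon$ at a large index. Its lower limit is zero, so $x_k\to\bar x$. The sign of $v_{k,j}$ is eventually constant when $\bar w_j>0$, so $z_k$ converges too. ∎

We turn to Theorem 2.2. With long steps, the nonlinear part of the logarithm in (2.4) is too large to be absorbed. We cancel it by weighting the coordinates of $D$ according to a reference gradient. This works while the gradient stays near the reference, and the main task is to prove that it does so on average.

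Replace $f$ by $f(Rw,\sqrt R\,b)/(LR^2)$, $z_k$ by $z_k/\sqrt R$, and $\eta_k$ by $\eta_kLR$. This preserves the iteration and both conditions, divides $D$ by $R$, and divides $h_k$ by $LR^2$. Since $R\ge1$, the new gradient has Lipschitz constant at most 1. For the rest of this section we may thus assume
$$L=R=1,\qquad h_0\le1,\qquad1\le\eta_k\le\kappa,$$
and $\|\cdot\|$ denotes the maximum norm.

We use the standard inequality
$$\langle\nabla f(x),x'-x\rangle\le f(x')-f(x)-\tfrac12\|\nabla f(x')-\nabla f(x)\|^2. \tag{2.5}$$
It holds because $f-\langle\nabla f(x),\cdot\rangle$ is minimized at $x$, while a step from $x'$ along the best coordinate lowers this function by at least $\frac12\|\nabla f(x')-\nabla f(x)\|^2$. With $g^*=\nabla_wf(x^*)$ we have
$$\|g_k-g^*\|^2\le2h_k,\qquad\nu_k^2\le\eta_k\nu_k^2\le\kappa(h_k-h_{k+1}),\qquad\|g_{k+1}-g_k\|^2\le5\kappa^2(h_k-h_{k+1}). \tag{2.6}$$
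The first bound is (2.5) with $x=x^*$, combined with optimality. The second is the decrease condition. The third follows from $\|x_{k+1}-x_k\|_1\le2\|v_{k+1}-v_k\|_2+|b_{k+1}-b_k|\le\sqrt5\,\eta_k\nu_k$.

Fix the constants
$$\alpha=8\kappa^2,\quad M=30\alpha^4,\quad K=64\kappa M,\quad B=96\kappa^2M,\quad\Lambda=\frac1{8\alpha K},\quad\Delta_0=\frac{\Lambda^2}{128\kappa MB}.$$
An *interval* is a set $I=\{s,\dots,n\}\subseteq\{0,\dots,t\}$, and its *drop* is $h_s-h_{n+1}$.

**LEMMA 2.3.** *Let $x'=(u,b')$ with $u\ge0$ and $\|u\|_1\le1$. Put $g'=\nabla_wf(x')$ and $\sigma=(\sum_ju_j(g_j')^2)^{1/2}$. For $k$ in an interval $I$ starting at $s$, let $r_k\in\mathbb R^J$ satisfy $\|r_k\|\le2$, and define*
$$e_k=\|g_k-g'\|,\qquad\epsilon_k=\|g_k-g'-r_k\|,\qquad\theta_k=\exp\Big(-\alpha\sum_{i=s}^{k-1}\|r_{i+1}-r_i\|\Big).$$
*Then*
$$\sum_{k\in I}\theta_k\eta_k\Big[f(x_k)-f(x')+\tfrac14e_k^2-M(\epsilon_k^2+\nu_k^2+\sigma^2)\Big]\le\alpha D(x',x_s). \tag{2.7}$$

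*Proof.* Let $p(\tau)=1+\alpha\tau$ for $\tau\ge0$, and $p(\tau)=1/p(-\tau)$ for $\tau<0$. Both $p$ and $\log p$ are $\alpha$-Lipschitz. Consider one step and omit the index $k$. We claim that
$$-\log|1-\xi_j|\le\xi_j\,p(g_j). \tag{2.8}$$
For $\xi_j<0$, the left side is at most $\xi_j/(1+|\xi_j|)$. For $0\le\xi_j\le1/2$, it is at most $\xi_j+\xi_j^2$. For $\xi_j>1/2$, the margin condition bounds it by $\kappa\le4\kappa\xi_j^2$. In each case, (2.8) follows from $|\xi_j|\le2\kappa|g_j|$.

Define the weighted potential
$$\Phi_r(x)=\sum_ja_j\rho(u_j,w_j)+2(b-b')^2,\qquad a_j=\frac1{p(r_j)}=p(-r_j).$$
We have $a_j\le3\alpha$ and $|1-a_j|\le\alpha|r_j|$. By (2.4) and (2.8), the step increases $\Phi_r$ by at most $4\eta\,[\langle\nabla f(x),x'-x\rangle+E]$, where
$$E=\sum_j\Big[a_ju_jg_j\big(p(g_j)-p(r_j)\big)+(1-a_j)w_jg_j+a_j\eta w_jg_j^2\Big]+\frac\eta2\,\partial_bf(x)^2 .$$
Since $\|u\|_1\le1$ and $\|w\|_1\le1$,
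$$\sum_ju_jg_j^2\le(e+\sigma)^2,\quad\sum_ju_j(g_j-r_j)^2\le(\epsilon+\sigma)^2,\quad\Big(\sum_jw_j|g_j|\Big)^2\le\sum_jw_jg_j^2\le\frac{\nu^2}4 .$$
Also $\|r\|\le e+\epsilon$. With $q=\epsilon+\nu+\sigma$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}E&\le3\alpha^2(e+\sigma)(\epsilon+\sigma)+\alpha(e+\epsilon)\nu+\alpha\kappa\nu^2\le3\alpha^2(e+q)q\\&\le\tfrac14e^2+10\alpha^4q^2\le\tfrac14e^2+M(\epsilon^2+\nu^2+\sigma^2).\end{aligned}$$
By (2.5), $\Phi_{r_k}(x_k)-\Phi_{r_k}(x_{k+1})$ is therefore at least $4\eta_k$ times the bracket in (2.7).

All terms of $\Phi_r$ are nonnegative and $\log p$ is $\alpha$-Lipschitz, so $\theta_{k+1}\Phi_{r_{k+1}}\le\theta_k\Phi_{r_k}$ pointwise. Multiply the one-step inequality by $\theta_k$ and sum over $I$. The total is at most $\Phi_{r_s}(x_s)\le3\alpha D(x',x_s)$, which proves (2.7). ∎

The next lemma says that a small drop keeps the gradient nearly constant on average, however long the interval is. The treatment of large deviations in its proof borrows the stopping-time idea of John and Nirenberg [10].

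**LEMMA 2.4.** *If an interval $I$ starts at $s$ and has drop $\Delta\le\Delta_0$, then*
$$S:=\sum_{k\in I}\|g_k-g_s\|^2\le B\Delta|I|.$$

*Proof.* We use induction on $|I|$. The case $|I|=1$ is trivial, so let $|I|\ge2$. Note that $\Delta>0$.

Cut $I$ into blocks from left to right. Each block is the longest interval with drop at most $\Delta/K$, or a single index if no such interval exists. Two consecutive blocks have total drop greater than $\Delta/K$, so there are at most $2K+1$ blocks. Each is shorter than $I$. Let $s(k)$ be the first index of the block containing $k$. Singletons contribute zero to the following sum, so the induction hypothesis gives
$$\sum_{k\in I}\|g_k-g_{s(k)}\|^2\le\frac{B\Delta|I|}K. \tag{2.9}$$

Apply Lemma 2.3 with $x'=x_s$, taking $r_k$ to be $g_{s(k)}-g_s$ with each entry clipped to $[-\Lambda,\Lambda]$. The vector $r_k$ changes at most $2K$ times, each time by at most $2\Lambda$. Hence $1/2\le\theta_k\le1$. By (2.6), both $\nu_k^2$ and $\sigma^2\le\nu_s^2$ are at most $\kappa\Delta$. Also $f(x_s)-f(x_k)\le\Delta$ and $D(x_s,x_s)=0$. Thus (2.7) yields
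$$S\le24\kappa^2M\Delta|I|+8\kappa M\sum_{k\in I}\epsilon_k^2. \tag{2.10}$$
Clipping is nonexpansive and moves $g_k-g_s$ by $(e_k-\Lambda)_+$. Therefore
$$\epsilon_k\le\|g_k-g_{s(k)}\|+(e_k-\Lambda)_+. \tag{2.11}$$

To control the last term, let $U=\{k\in I:e_k>\Lambda/2\}$. Then $|U|\le4S/\Lambda^2$ and $s\notin U$. Let $I'$ be a maximal interval in $U$, starting at $s'$. We have $e_{s'-1}\le\Lambda/2$, and (2.6) gives $\|g_{s'}-g_{s'-1}\|^2\le5\kappa^2\Delta_0\le\Lambda^2/4$. So $e_{s'}\le\Lambda$, and $(e_k-\Lambda)_+\le\|g_k-g_{s'}\|$ on $I'$.

The interval $I'$ is shorter than $I$ and has drop at most $\Delta_0$. Applying the induction hypothesis to each such interval gives
$$\sum_{k\in I}(e_k-\Lambda)_+^2\le B\Delta_0|U|\le\frac{4B\Delta_0}{\Lambda^2}S. \tag{2.12}$$
Combining (2.9)–(2.12), we obtain
$$S\le\Big(24\kappa^2M+\frac{16\kappa MB}K\Big)\Delta|I|+\frac{64\kappa MB\Delta_0}{\Lambda^2}S=\frac B2\Delta|I|+\frac S2 .$$
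This completes the induction. ∎

*Proof of Theorem 2.2.* Cut $\{0,\dots,t\}$ into blocks from left to right. This time, the block starting at $s$ is the longest interval with drop at most $\Delta_0h_s$, or $\{s\}$ if there is none. The starting indices $s_1<s_2<\cdots$ then satisfy $h_{s_{i+2}}\le(1-\Delta_0)h_{s_i}$.

Apply Lemma 2.3 with $x'=x^*$ and $r_k=g_{s(k)}-g^*$, where $s(k)$ is the start of the block containing $k$. Complementary slackness gives $\sigma=0$. By (2.6), $\|r_k\|\le\sqrt{2h_{s(k)}}\le2$, and
$$\sum_k\|r_{k+1}-r_k\|\le2\sum_i\sqrt{2h_{s_i}}\le\frac{4\sqrt2}{1-\sqrt{1-\Delta_0}}\le\frac{12}{\Delta_0}.$$
Hence $\exp(-12\alpha/\Delta_0)\le\theta_k\le1$, and $\theta_k$ is constant on each block.

On a singleton block, $\epsilon_k=0$. On any other block $I$, starting at $s$, the drop is at most $\Delta_0h_s\le\Delta_0$, and $h_k\ge h_s/2$. Lemma 2.4 gives
$$M\sum_{k\in I}\eta_k\epsilon_k^2\le\kappa MB\Delta_0h_s|I|\le\tfrac14h_s|I|\le\tfrac12\sum_{k\in I}\eta_kh_k .$$
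Finally, $\sum_k\eta_k\nu_k^2\le\kappa h_0$ by (2.6). Inserting these estimates in (2.7) gives $\frac12\sum_k\theta_k\eta_kh_k\le\alpha D(x^*,x_0)+\kappa Mh_0$. Therefore
$$\sum_{k=0}^th_k\le2\kappa M\exp(12\alpha/\Delta_0)\big(D(x^*,x_0)+h_0\big).$$
The factor on the right is $\exp(O(\kappa^{43}))$. Since $\kappa\ge2$, it is at most $\exp(\kappa^A)$ for an absolute $A$. Undoing the scaling and using that $h_k$ decreases proves (2.3). ∎

## 3 Implementation Details

Theorem 2.1 asks that no coordinate become exactly zero. Some such hypothesis is needed, because gradient descent never revives a zero coordinate. For the same reason, we omit the pruning of small weights used in [5].

At each iteration, at most $J$ step lengths create a zero, and a line search can simply reject them. If the step has an atomless distribution given the past, they are avoided with probability one. With case (A), this recovers the theorem of [5], whose proof treats the step as random.

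For real analytic $f$, as in LASSO and logistic regression, a generic trial step $\bar\eta$ suffices for gradient descent. Generic trial steps are also used in [14]. Suppose that all ratios $\eta_k/\bar\eta$ lie in a fixed countable set, as they do for backtracking followed by finitely many golden section reductions. For each finite list of ratios, $v_{k,j}$ is an analytic function of $\bar\eta\in\mathbb R$ that equals $v_{0,j}$ at $\bar\eta=0$. Hence, from every $v_0$ with no zero entry, only countably many values of $\bar\eta$ can ever produce a zero.

### 3.1 Hybrid Conjugate Gradient

Cai et al. remark, without proof, that their guarantee carries over to conjugate gradient directions. Theorem 2.1 gives a precise version for a restarted scheme.

Take any nonnegative coefficient $\beta_k$, such as that of Fletcher and Reeves. Restart whenever the angle between $d_k$ and $\nabla F(z_k)$ exceeds a fixed threshold below $\pi/2$, and also on some infinite set of iterations, however sparse. Choose Wolfe steps that create no zero. The Armijo inequality and the angle bound give the decrease condition.

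Suppose that the level set is compact and $\nabla f$ is locally Lipschitz. The standard estimate for Wolfe steps [16, proof of Theorem 3.2] then gives $h_k-h_{k+1}\ge c'\nu_k^2$ for some $c'>0$. So (B) holds, and $h_k=o(1/k)$. We make no claim for methods that restart only finitely often.

### 3.2 Computational Complexity

The conditions of Theorem 2.2 can be enforced without knowing $L$ or $R$.

**Algorithm 1: DGM with a margin test.** Fix $\bar\eta>0$ and $c,\delta\in(0,1/2]$. At each iteration:

1. Compute $\nabla F(z_k)$ and set $\eta=\bar\eta$.
2. Halve $\eta$ until the step passes the decrease and margin conditions.
3. Set $z_{k+1}=z_k-\eta\nabla F(z_k)$.

**LEMMA 3.1.** *Let $f$, $L$ and $R$ be as in Theorem 2.2, and let $\Gamma$ bound $\|\nabla_wf\|_\infty$ on the level set. From any point of that set, every gradient step with $\eta\le\eta^\circ:=\min\{1/(16LR),\,1/(4\Gamma)\}$ satisfies both conditions with $c=\delta=1/2$.*

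*Proof.* We have $|\xi_j|\le1/2$, which gives the margin. Since $w_j$ changes by $-w_j\xi_j(2-\xi_j)$, the new point $x^+$ satisfies
$$\langle\nabla f(x),x^+-x\rangle\le-\tfrac34\eta\nu^2,\qquad\|x^+-x\|_1^2\le\big(\tfrac{25}4R+1\big)\eta^2\nu^2\le8R\eta^2\nu^2 .$$
Hence $f(x)-f(x^+)\ge(\frac34-4LR\eta)\eta\nu^2\ge\frac12\eta\nu^2$. ∎

The steps of Algorithm 1 therefore lie in $[\min\{\bar\eta,\eta^\circ/2\},\bar\eta]$. A golden section refinement may be added, provided that its result stays in this range and passes both tests.

**COROLLARY 3.1.** *Consider (2.1) with the logistic loss, features in $[-1,1]$ and $0<\lambda\le1$. Suppose that each class contains at least a fraction $\mu>0$ of the samples. From the initial point $v_0=\mathbf 1/\sqrt J$, $b_0=0$ used in [5], Algorithm 1 converges to a global minimizer, and*
$$h_k\le\frac{C\log J}{k+1}\qquad(k\ge0),$$
*where $C$ depends only on $\lambda,\mu,\bar\eta,c$ and $\delta$.*

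*Proof.* We have $f(x_0)=\log2+\lambda\le2$, so we may take $L=1$, $\Gamma=2$ and $R=2/\lambda$. Since $\log(1+e^\tau)\ge\tau$, points of the level set satisfy $\mu(|b|-R)\le2$. The level set is thus compact, and
$$D(x^*,x_0)\le R\log(JR)+1+2(R+2/\mu)^2 .$$
By Lemma 3.1, the range of the steps depends only on $\lambda$ and $\bar\eta$. Apply Theorem 2.1, and then Theorem 2.2 with $L$ enlarged to cover that range. ∎

Each iteration uses one gradient and a bounded number of function values, each costing $O(NJ)$ operations. For fixed parameters, accuracy $\epsilon$ therefore costs $O(NJ\log J/\epsilon)$ operations.

## 4 A Worst-Case Example

We now prove Theorem 2.3. While one coordinate recovers from a tiny value, the next is pushed down twice as fast on a logarithmic scale, so successive waiting times double. Du et al. [6] used geometrically growing waiting times for a general non-convex function. Here the effect must come from a convex $f$, for which it disappears when the steps are short.

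### 4.1 Construction

Let $T_i=160(2^i-1)$, $\omega=4^{-159}$ and $W_q=20q-16$. For $1\le j<i\le m$, put
$$\gamma_{ij}=(W_{i-j+1}/W_{i-j})^{1/(2T_i)}-1 .$$
Bernoulli's inequality gives $0<\gamma_{ij}\le10/(W_{i-j}T_i)\le2^{-i}$. Since $W_{q+1}\le6W_q$,
$$\sum_{j<i}\gamma_{ij}W_{i-j+1}\le\frac{60(i-1)}{T_i}\le\frac18. \tag{4.1}$$

On $\mathbb R^{m+1}$, define the affine functions
$$P_0(w)=\sum_jw_j-50m^2,\qquad P_i(w)=-2i-w_i+\tfrac34w_{i+1}-\sum_{j<i}\gamma_{ij}w_j\quad(1\le i\le m).$$
We smooth their maximum as in [15], by setting
$$f(w)=\max_\pi\Big\{\sum_{i=0}^m\pi_iP_i(w)+\frac{1-\|\pi\|_2^2}{16}\Big\},$$
where $\pi$ ranges over probability vectors. The function does not depend on $b$, and we take $b_0=b^*=0$.

This $f$ is convex, and $\max_iP_i\le f\le\max_iP_i+1/16$. The maximizing $\pi$ is the Euclidean projection of $(8P_i(w))_i$ onto the simplex, and $\nabla f=\sum_i\pi_i\nabla P_i$. For each $j$ we have $\sum_i(\partial_jP_i)^2\le2+\frac9{16}+\frac1{12}<3$, so $L=24$ is valid. If one $P_i$ exceeds all the others by at least $1/8$ at a point, then $f=P_i$ and $\nabla f=\nabla P_i$ there.

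### 4.2 Behavior of the Iterates

*Proof of Theorem 2.3.* For $1\le i\le m$ and $0\le n\le T_i$, define the point $w^{i,n}$ by
$$w_j=W_{i-j}(1+\gamma_{ij})^{2n}\ \ (j<i),\qquad w_i=4^{n+1-T_i},\qquad w_{i+1}=\omega16^{-n},\qquad w_j=\omega\ \ (j>i+1).$$
We start from $w^{1,0}=\omega\mathbf 1$. Because $T_{i+1}=2T_i+160$ and $W_1=4$, we have $w^{i,T_i}=w^{i+1,0}$ for $i<m$.

Consider $w^{i,n}$ with $n<T_i$. Here $w_j\le1$ for $j\ge i$, and $W_{i-j}\le w_j\le W_{i-j+1}$ for $j<i$. By (4.1), $P_i\ge-2i-9/8$. Every other $P_l$ is at most $-2i-5/4$:

- for $l>i$, we have $P_l\le-2l+3/4$;
- for $l=i-1\ge1$, we have $P_l\le-2i+2-4+3/4$;
- for $l=i-q\ge1$ with $q\ge2$, we have $w_l\ge W_q\ge w_{l+1}$, so $P_l\le-2i+2q-W_q/4\le-2i-2$;
- for $l=0$, we have $P_0\le20m(m+1)-50m^2\le-20m^2$.

Thus $f=P_i$ and $\nabla f=\nabla P_i$ at this point. A step with $\eta=1/2$ multiplies $v_j$ by $1-\partial_jP_i$. In the four cases defining $w^{i,n}$, this factor is $1+\gamma_{ij}$, $2$, $1/4$ and $1$, respectively. The step therefore leads to $w^{i,n+1}$ and has margin $1/4$.

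Next we check the decrease condition. Put $g=\nabla P_i$ and $Q=\sum_jw_jg_j^2$, so that $\eta\nu^2=2Q$. If $n+1<T_i$, the objective decreases by $\sum_jw_jg_j^2(2-g_j)\ge5Q/4$. If $n+1=T_i$ and $i<m$, the new value is $P_{i+1}(w^{i+1,0})\le-2i-2+\omega$. The decrease is then at least $3/4$, while $Q\le1+\omega+1/8\le3/2$. In both cases the condition holds with $c=1/4$. Since $T_m>2^m+1$, this covers all $k\le2^m$.

These iterates have $f\ge-2m-9/8$, whereas $f(16m\mathbf 1)\le-4m-2+1/16$. Hence $h_k\ge2m$.

The initial value is at most $-2$. On the level set, $P_0\le0$ gives $\|w\|_1\le R=50m^2$, so a minimizer exists. Also $f\ge P_1\ge-2-R$ there, so $h_0\le R$. Finally, $D(x^*,x_0)\le R\log(R/\omega)+J\omega=O(m^2\log m)$.

The hypotheses of Theorem 2.2 thus hold with $t=2^m$ for every $\kappa\ge600m^2$. Any valid factor in (2.3) is at least $2^m/O(m^4\log m)$. For $m=\lfloor\sqrt{\kappa/600}\rfloor$ and large $\kappa$, this exceeds $\exp(\sqrt\kappa/40)$. ∎

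On this instance, ordinary Armijo backtracking with trial step $1/2$ and $c=1/4$ accepts every trial, and it needs more than $2^m$ iterations to reach $h_k\le1$. The fixed step $1/(16LR)$ needs only $O(m^4\log m)$. This follows from Lemma 3.1 with $\Gamma=1$, and from Theorem 2.2 with $\kappa=2$ and $16L$ in place of $L$.

## 5 Extensions

Apart from statement 2, the proof of Theorem 2.1 uses the form of $d_k$ only to show that $v_{k,j}$ cannot tend to zero while $g_{k,j}$ stays negative. Any search direction, for instance a quasi-Newton one, can be modified to have this property. It suffices to set $d_{k,j}=0$ whenever $g_{k,j}<0$ and $d_{k,j}v_{k,j}>0$. This is a restricted form of the masking in [12].

The deleted entries contribute negatively to $\langle d_k,\nabla F(z_k)\rangle$, so the modification preserves any angle bound below $\pi/2$. It also ensures that $|v_{k+1,j}|\ge|v_{k,j}|$ whenever $g_{k,j}<0$. The main conclusion and statement 1 of Theorem 2.1 therefore hold for such directions, without restarts.

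Nonmonotone rules are covered by case (A). For gradient descent with bounded steps, $\nu_k\to0$ already implies $z_{k+1}-z_k\to0$. Any such run that stays bounded, creates no zero and drives the gradient to zero therefore converges in value to the global minimum.

## 6 Conclusions

We have shown that the guarantee of Cai et al. holds deterministically for general Armijo line searches and restarted conjugate gradient methods, without assuming convergence. With a margin test, gradient descent has a dimension-free O(1/k) rate for every range of step lengths. The logarithm of the best constant in this rate lies between orders $\kappa^{1/2}$ and $\kappa^{43}$. We have not optimized the upper exponent, and its exact value remains open. So does the question of a non-asymptotic bound for conjugate gradient directions.
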